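# BOUNDED MANN AND ISHIKAWA SEQUENCES AND PROJECTIONS ONTO HYPERPLANES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E$ be a real infinite-dimensional uniformly smooth Banach space. Consider the Mann and Ishikawa processes, with parameters tending to zero and nonsummable steps, for continuous strongly accretive maps $T:E\to E$. We prove that all bounded iterative sequences converge if and only if the identity of $E$ is not the pointwise limit of a sequence of hyperplane projections with norms tending to one. Thus convergence can fail in Hilbert space and in $\ell_p$, but it holds in Schatten classes and Hardy spaces for $1<p<\infty$, $p\ne2$. It holds for every equivalent uniformly smooth norm if and only if $E$ has no infinite-dimensional complemented subspace with an unconditional basis.

2020 Mathematics Subject Classification: 47H06, 47J25, 46B03, 46B20.

Key words and phrases: accretive operator; Mann iteration; Ishikawa iteration; hyperplane projection; unconditional basis.

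## 1. Introduction

Throughout, $E$ is a real infinite-dimensional Banach space, and
$$Jx=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$$
is its duality map. A map $T:E\to E$ is *accretive* if
$$\|x-y\|\le\|x-y+t(Tx-Ty)\|\qquad(x,y\in E,\ t\ge0).\tag{1}$$
It is *strongly accretive* with constant $\kappa>0$ if for all $x,y$ some $j\in J(x-y)$ satisfies $\langle Tx-Ty,j\rangle\ge\kappa\|x-y\|^2$. This implies (1). When $T$ is continuous and strongly accretive, the equation $Tx=f$ has exactly one solution for each $f\in E$ (see [10]).

There is a large literature on approximating this solution by the Mann and Ishikawa processes in uniformly smooth spaces; see Nevanlinna and Reich [11], Osilike [12], Zhou and Jia [17] and Chidume [3]. For non-Lipschitz maps, the usual hypotheses control the values of the operator along the iteration. For example, Chidume treats self-maps of a bounded convex set.

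Park and Jeong [13, Theorem 3.1] stated a theorem in which only the iterates are confined to a bounded set. They work under any one of three conditions on $J$. The first is equivalent to uniform smoothness, and the other two imply it. Read literally, their statement is the following.

STATEMENT PJ. *If $E$ is uniformly smooth and $T:E\to E$ is continuous and strongly accretive, then every bounded Mann sequence with steps $\lambda_k\in(0,1)$, $\lambda_k\to0$, $\sum\lambda_k=\infty$, converges strongly to the solution of $Tx=f$.*

Their proof uses, in addition, that $\{Tx_k\}$ is bounded. This suggests a question: *in which spaces is Statement PJ true as it stands?*

We answer this question. The statement fails exactly when there are projections $P_n$ onto closed hyperplanes with $\|P_n\|\to1$ and $P_nx\to x$ for all $x$. The same criterion applies to the Ishikawa process with parameters tending to zero. When the statement fails, even weak convergence fails, for every choice of such parameters (Theorems 4.1 and 4.2). The proof rests on Theorem 3.1: in a superreflexive space, the absence of these projections is equivalent to every accretive map $E\to E$ being bounded on bounded sets.

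Section 5 gives three consequences.

* Statement PJ holds for all equivalent uniformly smooth norms on a superreflexive space exactly when the space has no infinite-dimensional complemented subspace with an unconditional basis. Ferenczi's hereditarily indecomposable space [5] is an example.
* On a separable superreflexive space it holds for an open dense set of the equivalent uniformly smooth norms.
* It fails in $\ell_p$ for $1<p<\infty$. For the same $p$, except $p=2$, it holds in the Schatten class $S_p$, the Hardy space $H^p$, the Sobolev space $W_0^{1,p}$ of a bounded open set with the gradient norm, and $L_p[0,1]$.

Earlier work on the automatic regularity of accretive operators, such as that of Fitzpatrick, Hess and Kato [6] and Veselý [16], concerns local boundedness and generic continuity. The series in Lemma 2.4 adapts a familiar construction of continuous convex functions that are unbounded on a ball (see [1]). Our passage from a nonlinear map to a projection onto a tangent hyperplane is in the spirit of Bruck's work [2] on nonexpansive retracts. Lemma 5.3 is an asymptotic form of the link between hyperplane projections and additivity of orthogonality, which goes back to James [8]. In $L_p[0,1]$, $p\neq2$, the norms of hyperplane projections are known to stay away from one, by results of Franchetti [7] and Rolewicz [15].

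## 2. Preliminaries

We first fix the iterative schemes. Call two real sequences $\{\lambda_k\}$, $\{\beta_k\}$ *admissible* if
$$0<\lambda_k<1,\qquad 0\le\beta_k<1,\qquad \lambda_k\to0,\qquad\beta_k\to0,\qquad\sum_{k=0}^\infty\lambda_k=\infty .$$
Given $T:E\to E$ and $f\in E$, put $Sx=f+x-Tx$.

[A] The *Ishikawa sequence* starting at $x_0\in E$ is given by
$$y_k=(1-\beta_k)x_k+\beta_kSx_k,\qquad x_{k+1}=(1-\lambda_k)x_k+\lambda_kSy_k .\tag{2}$$

[B] The *Mann sequence* is the case in which all $\beta_k$ are zero.

By a *hyperplane projection* we mean an operator $P=I-g\otimes v$, that is, $Px=x-g(x)v$, where $g\in E^*$, $\|v\|=1$ and $g(v)=1$. Note that $\|g\|-1\le\|P\|$ and $\|P\|\ge1$.

DEFINITION. The space $E$ satisfies *condition* (P) if there are hyperplane projections $P_n$ with $\|P_n\|\to1$ and $P_nx\to x$ for every $x\in E$.

We use the following standard facts (see [4], [9, Section 1.e] and [14]).

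(F1) If $E$ is uniformly smooth, then $J$ is single-valued and uniformly continuous on bounded sets. The Bochner space $L_2(E)$ is then also uniformly smooth.

(F2) A space is superreflexive if and only if it has an equivalent uniformly smooth norm, and if and only if it has an equivalent uniformly convex norm. It is then reflexive, and the norms with both properties are dense among its equivalent norms, for uniform convergence on bounded sets.

(F3) A unit vector $w$ is *strongly exposed* by a unit functional $\phi$ if $\phi(w)=1$ and the conditions $\|w_n\|\le1$, $\phi(w_n)\to1$ imply $w_n\to w$. The unit ball of a reflexive space is the closed convex hull of its strongly exposed points. If $w\in E$ strongly exposes $\phi$ in the dual ball, then the norm of $E$ is Fréchet differentiable at $w$ with derivative $\phi$.

LEMMA 2.1. *Every accretive map $T:E\to E$ is bounded on some open ball.*

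PROOF. By Baire's theorem, for some $N$ the closure of $D=\{z:\|Tz\|\le N\}$ contains an open ball $B$. Let $x\in B$, and choose $t>0$ with $x+tTx\in B$. For $z\in D$, (1) gives
$$\|z-x\|\le\|z-x-tTx\|+tN.$$
Letting $z\to x+tTx$ within $D$, we get $\|Tx\|\le N$. □

LEMMA 2.2. *Let $E$ be reflexive, and let $P_n=I-g_n\otimes v_n$ be hyperplane projections with $\|P_n\|\to1$. The following are equivalent.*

(i) $P_nx\to x$ *for every* $x\in E$.

(ii) $\liminf_n\|w+sv_n\|\ge\|w\|$ *for all* $w\in E$ *and* $s>0$.

(iii) $v_n\to0$ *weakly.*

PROOF. Since $\|P_nw\|\le\|P_n\|\,\|w+sv_n\|$, (i) implies (ii).

Assume (ii), and let $\phi$ be a point of the dual ball strongly exposed by a unit vector $w$. By (F3),
$$\|w+sv_n\|=1+s\phi(v_n)+o(s)$$
as $s\to0$, uniformly in $n$. Hence $\liminf\phi(v_n)\ge0$. The same holds for $-\phi$, so $\phi(v_n)\to0$. These functionals span a dense subspace of $E^*$, which gives (iii).

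Assume (iii), and let $w$ be strongly exposed by $\phi$. The $g_n$ are bounded, so $\phi(P_nw)=1-g_n(w)\phi(v_n)\to1$. Therefore $P_nw/\|P_n\|\to w$. These vectors $w$ span a dense subspace of $E$, which gives (i). □

LEMMA 2.3. *Let $E$ be reflexive and satisfy* (P), *and let $0<\varepsilon_n\le1$ for $n\ge0$. Then there are hyperplane projections $P_n=I-g_n\otimes v_n$ such that*
$$\|P_n\|\le1+\varepsilon_n,\qquad g_n(v_i)=0\ \ (i\ne n),\qquad g_n(x)\to0\ \ (x\in E).\tag{3}$$
*In particular $\|g_n\|\le3$.*

PROOF. Let $I-f_m\otimes u_m$ be projections as in (P). Then $f_m(x)\to0$ for all $x$, and $u_m\to0$ weakly by Lemma 2.2. Suppose that $v_i,g_i$ have been chosen for $i<n$. The operator $Q=I-\sum_{i<n}g_i\otimes v_i$ is a projection, with $Qv_i=0$ and $g_i\circ Q=0$ for $i<n$. As $m\to\infty$,
$$\|Qu_m-u_m\|\to0,\qquad\|f_m\circ Q-f_m\|\to0.$$
Put $v_n=Qu_m/\|Qu_m\|$ and $g_n=(f_m\circ Q)/f_m(v_n)$. Take $m\ge n$ so large that these are defined, $\|I-g_n\otimes v_n\|\le1+\varepsilon_n$, and $\|g_n-f_m\|\le2^{-n}$. The resulting sequence satisfies (3). □

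LEMMA 2.4. *Let $v_n,g_n$ be as in* Lemma 2.3, *and let $a>0$. Let $\varphi_n:\mathbb R\to\mathbb R$ be nondecreasing, $L_n$-Lipschitz and zero on $(-\infty,a]$, where $\sum L_n\varepsilon_n\le\frac14$. Then*
$$Wx=\sum_{n=0}^\infty\varphi_n(g_n(x))\,v_n$$
*defines a locally Lipschitz map on $E$, and $\langle Wx-Wy,j\rangle\ge-\frac14\|x-y\|^2$ for every $j\in J(x-y)$.*

PROOF. On any ball of radius $a/6$ we have $g_n\le a$ for all large $n$, so the sum is locally finite. Put $w=x-y$. Then $Wx-Wy=\sum\ell_ng_n(w)v_n$ with $0\le\ell_n\le L_n$ and only finitely many $\ell_n$ nonzero. Finally,
$$\langle g_n(w)v_n,j\rangle=\|w\|^2-\langle P_nw,j\rangle\ge-\varepsilon_n\|w\|^2.\qquad\square$$

The last lemma is the usual convergence argument (compare [3, 13, 17]).

LEMMA 2.5. *Let $E$ be uniformly smooth. Let $T:E\to E$ be strongly accretive and bounded on bounded sets, and let $Tx^*=f$. Then every bounded Ishikawa sequence with admissible parameters converges strongly to $x^*$.*

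PROOF. The sequences $\{Tx_k\}$, $\{y_k\}$ and $\{Ty_k\}$ are bounded in turn. So $y_k-x_k\to0$ and
$$x_{k+1}-x_k=-\lambda_k(Ty_k-f+x_k-y_k)\to0.$$
Put $d_k=\|x_k-x^*\|^2$. Convexity of $\|\cdot\|^2$ and (F1) give
$$\begin{aligned}d_{k+1}&\le d_k+2\langle x_{k+1}-x_k,J(x_{k+1}-x^*)\rangle\\&=d_k-2\lambda_k\langle Ty_k-Tx^*,J(y_k-x^*)\rangle+o(\lambda_k)\\&\le(1-2\kappa\lambda_k)d_k+o(\lambda_k).\end{aligned}$$
Thus for each $\varepsilon>0$ we have $(d_{k+1}-\varepsilon)_+\le(1-2\kappa\lambda_k)(d_k-\varepsilon)_+$ for large $k$. Since $\sum\lambda_k=\infty$, it follows that $d_k\to0$. □

## 3. A boundedness theorem for accretive operators in superreflexive spaces

In this section the given norm need not be smooth.

THEOREM 3.1. *Let $E$ be superreflexive. The following are equivalent.*

(i) *Every accretive map $T:E\to E$ is bounded on bounded sets.*

(ii) *Every continuous strongly accretive map $T:E\to E$ is bounded on bounded sets.*

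(iii) *$E$ does not satisfy* (P).

PROOF. Clearly (i) implies (ii).

Suppose that (P) holds. Apply Lemmas 2.3 and 2.4 with $\varphi_n(t)=n(t-1)_+$ and $\sum n\varepsilon_n\le\frac14$. Then $T=I+W$ is continuous and strongly accretive, and $T(2v_n)=(n+2)v_n$. So (ii) implies (iii).

Now let $T$ be accretive and unbounded on some bounded set. We shall derive (P). Choose an equivalent uniformly smooth norm $|\cdot|$ with $\|x\|\le|x|$. By Lemma 2.1, after a translation of the variable, $T$ is bounded near $0$. Hence
$$r=\sup\{\rho>0: T\text{ is bounded on }\{|z|\le\rho\}\}$$
is positive and finite. Replacing $T$ by the accretive map $x\mapsto T(rx)$, we may assume $r=1$. There are then points $x_n$ with $|x_n|\to1$ and $\|Tx_n\|\to\infty$.

Put $v_n=Tx_n/\|Tx_n\|$, and let $f_n$ be the derivative of $|\cdot|$ at $x_n$. By (1),
$$\|x_n-z\|\le\|x_n-z+sv_n\|+s\frac{\|Tz\|}{\|Tx_n\|}\qquad(z\in E,\ s\ge0).\tag{4}$$

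We first estimate the projection onto $\ker f_n$ along $v_n$. Fix $0<\eta<\frac16$. By uniform smoothness there is $t\in(0,1)$ such that, for all large $n$ and all $u\in\ker f_n$ with $\|u\|=1$,
$$|x_n-tu|\le|x_n|+\frac{\eta t}4\le1+\frac{\eta t}2 .$$
For such $u$, put $z=(1-\eta t)(x_n-tu)$. Then
$$|z|\le1-\frac{\eta t}2,\qquad\|x_n-z-tu\|=\eta t\|x_n-tu\|\le2\eta t.$$
Since $r=1$, the first inequality bounds $\|Tz\|$ independently of $n$ and $u$. So $\|Tz\|\le\eta\|Tx_n\|$ for large $n$, uniformly in $u$. Use (4) with $ts$ in place of $s$, and divide by $t$. This gives
$$1-2\eta\le\|u+sv_n\|+2\eta+s\eta .$$
Hence $\|u+sv_n\|\ge1-6\eta$ for $0\le s\le2$. The same bound is trivial for $s\ge2$, and it follows for $s<0$ on replacing $u$ by $-u$.

Consequently $v_n\notin\ker f_n$ for large $n$, and the projection $P_n$ onto $\ker f_n$ along $v_n$ has norm at most $(1-6\eta)^{-1}$. The projections $P_n$ do not depend on $\eta$, so $\|P_n\|\to1$.

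It remains to prove pointwise convergence. Let $w\in E$ and $s,\rho>0$. Use (4) with $z=-\rho w$ and with $\rho s$ in place of $s$. After division by $\rho$,
$$\|w\|\le\|w+sv_n\|+\frac{2\|x_n\|}{\rho}+s\frac{\|T(-\rho w)\|}{\|Tx_n\|}.$$
Let $n\to\infty$ and then $\rho\to\infty$. We obtain condition (ii) of Lemma 2.2, so $P_nx\to x$ for all $x$. Thus (P) holds. □

REMARK 3.2. Superreflexivity cannot be omitted. Let $\Delta$ be the Cantor set. By the Daugavet equation $\|I-g\otimes v\|=1+\|g\|\|v\|$, every hyperplane projection on $C(\Delta)$ has norm at least $2$. Take disjoint nonempty clopen sets $A_n$ converging to a point $\omega\notin\bigcup A_n$, and put
$$Tx=\sum_n n\,\mathbf 1_{A_n}\,(x-x(\omega)-1)_+ .$$
The sum is locally finite in $x$, so $T$ is continuous. At a point where $x-y$ takes the value $\|x-y\|$, the function $Tx-Ty$ is nonnegative. Interchanging $x$ and $y$ if necessary, we get (1). Yet $\|T(2\cdot\mathbf 1_{A_n})\|=n$.

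## 4. Convergence and divergence theorems for bounded Mann and Ishikawa sequences

We now show that (P) produces a bounded divergent sequence for any prescribed admissible parameters. The orbit drifts slowly in a new direction $v_{n+1}$ until it meets a steep term of the series $W$. That term throws it a fixed distance in the opposite direction, and the process starts again with $v_{n+2}$.

THEOREM 4.1. *Let $E$ be reflexive and satisfy* (P), *and let $\{\lambda_k\}$, $\{\beta_k\}$ be admissible. Then there are a locally Lipschitz strongly accretive map $T:E\to E$ with $T0=0$ and a point $x_0$ such that the sequences* (2) *for $f=0$ have the following properties:*

(i) *$\{x_k\}$ and $\{y_k\}$ are bounded;*

(ii) *$\|x_k\|\ge\frac13$ for all $k$;*

(iii) *$\{x_k\}$ does not converge weakly.*

PROOF. Put
$$\mu=\sup_k\max\{\lambda_k,\beta_k\}<1,\qquad R=\frac2{(1-\mu)^2},\qquad c=\frac1{96}.$$

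*Step 1. The orbit.* We first work in the space of finitely supported sequences, with unit vectors $e_0,e_1,\dots$. We write $x(i)$ for the $i$th coordinate.

Divide the indices into consecutive blocks $I_n=\{k_n,\dots,m_n\}$, $n\ge1$, as follows. Start with $k_1=0$. Given $k_n$, put $\pi_{n,k}=\prod_{j=k_n}^{k-1}(1-\lambda_j)$. Let $m_n$ be the first $k\ge k_n$ with $(1-\beta_k)\pi_{n,k}\le\frac12$, and set $k_{n+1}=m_n+1$. The index $m_n$ exists because $\sum\lambda_k=\infty$. Its minimality gives
$$\pi_{n,k}\ge(1-\beta_k)\pi_{n,k}\ge\frac{(1-\mu)^2}2=\frac1R\qquad(k\in I_n).\tag{5}$$
Since $\lambda_k,\beta_k\to0$, it also gives
$$q_n:=\prod_{k\in I_n}(1-\lambda_k)\to\tfrac12 .$$
In particular $q=\sup q_n<1$.

Put $s_n=c(e_{n+1}+(-1)^ne_0)$ and $x_0=-Re_1$. For $k\in I_n$ define
$$y_k=(1-\beta_k)x_k+\beta_ks_n,\qquad
x_{k+1}=\begin{cases}(1-\lambda_k)x_k+\lambda_ks_n,&k<m_n,\\(1-\lambda_k)x_k+\lambda_k(s_n-H_ne_{n+1}),&k=m_n,\end{cases}\tag{6}$$
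where $H_n>0$ is chosen so that $x_{k_{n+1}}(n+1)=-R$. By induction, for $k\in I_n$,
$$x_k(n)=-R\pi_{n,k},\qquad x_k(n+1)=c(1-\pi_{n,k}).$$
The same formulas hold for $y_k$, with $(1-\beta_k)\pi_{n,k}$ in place of $\pi_{n,k}$. Let $X_n=\{x_k,y_k:k\in I_n\}$. By (5) and (6), every $x\in X_n$ satisfies
$$\begin{gathered}|x(0)|\le c,\qquad x(i)\le0\ \ (1\le i<n),\qquad x(n)\le-1,\\ 0\le x(n+1)\le c,\qquad x(i)=0\ \ (i>n+1).\end{gathered}\tag{7}$$
The numbers $\sigma_n=\sum_{i=1}^n|x_{k_n}(i)|$ satisfy $\sigma_1=R$ and $\sigma_{n+1}=q_n\sigma_n+R$. It follows that
$$\sum_i|x(i)|\le\frac R{1-q}+2c\qquad\Big(x\in\bigcup_nX_n\Big).\tag{8}$$

*Step 2. The scalar functions.* Fix $n\ge1$ and consider the coordinate $n+1$ on $\bigcup_iX_i$. It is nonpositive outside the finite set $X_n$. At $y_{m_n}$ it has a value $b_n\ge c/2$. At $x_k$ and $y_k$, for $k_n\le k<m_n$, it is less than $c/2$. At $x_{m_n}$ it is less than $b_n$ unless $\beta_{m_n}=0$, in which case $x_{m_n}=y_{m_n}$.

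Hence there is $a_n\in[c/4,b_n)$ such that $x(n+1)\le a_n$ for every $x\in\bigcup_iX_i$ other than the point $y_{m_n}$. Put
$$\varphi_0=\varphi_1=0,\qquad\varphi_{n+1}(t)=H_n\frac{(t-a_n)_+}{b_n-a_n}\quad(n\ge1).$$
Let $L_n$ be the Lipschitz constant of $\varphi_n$. These constants depend only on the parameters of the iteration.

*Step 3. The operator.* Choose $\varepsilon_n\in(0,1]$ with $\sum L_n\varepsilon_n\le\frac14$. Take $v_n,g_n$ from Lemma 2.3 and $W$ from Lemma 2.4, with $a=c/4$. Identify $e_n$ with $v_n$. Then the vectors of Step 1 lie in $E$, and $x(i)=g_i(x)$ for each of them. By Step 2,
$$Wy_{m_n}=H_nv_{n+1},\qquad Wx=0\quad(x\in X_n\setminus\{y_{m_n}\}).\tag{9}$$

By (7), $g_n\le-1$ on $X_n$, while $g_n\ge0$ at $0$ and on $X_i$ for $i<n$. Since $\|g_n\|\le3$, the sets $\{0\},X_1,X_2,\dots$ are at mutual distances at least $\frac13$. Define
$$Gx=\sum_{n\ge1}\big(1-6\operatorname{dist}(x,X_n)\big)_+\,s_n .$$
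At each point at most one term is nonzero, and each term is $12c$-Lipschitz. So $G$ is Lipschitz with constant $24c=\frac14$. Moreover $G0=0$, and $G=s_n$ on $X_n$.

Put $T=I-G+W$. By Lemma 2.4, $T$ is locally Lipschitz and strongly accretive with constant $\frac12$, and $T0=0$. For $f=0$ we have $S=G-W$. By (9), $S=s_n$ on $X_n$, except that $Sy_{m_n}=s_n-H_nv_{n+1}$. For $k\in I_n$, the equality $y_k=y_{m_n}$ forces $k=m_n$, and the equality $x_k=y_{m_n}$ forces $k=m_n$ and $\beta_k=0$. Therefore (6) is exactly the recursion (2).

Now (i) follows from (8), and (ii) from $\operatorname{dist}(0,X_n)\ge\frac13$. Finally, $\zeta_n=g_0(x_{k_n})$ satisfies
$$\zeta_{n+1}=q_n\zeta_n+(1-q_n)(-1)^nc .$$
Since $q_n\to\frac12$, the sequence $\{\zeta_n\}$ does not converge. This proves (iii). □

THEOREM 4.2. *Let $E$ be uniformly smooth, and fix admissible sequences $\{\lambda_k\}$, $\{\beta_k\}$. The Mann case $\beta_k\equiv0$ is allowed. The following are equivalent.*

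(i) *For every continuous strongly accretive $T:E\to E$ and every $f\in E$, each bounded sequence $\{x_k\}$ generated by* (2) *converges strongly to the solution of $Tx=f$.*

(ii) *Each such sequence converges weakly.*

(iii) *Every accretive map $E\to E$ is bounded on bounded sets.*

(iv) *$E$ does not satisfy* (P).

PROOF. Trivially (i) implies (ii). Theorem 4.1 shows that (ii) implies (iv), Theorem 3.1 that (iv) implies (iii), and Lemma 2.5 that (iii) implies (i). □

We say that a uniformly smooth space, or its norm, has the *bounded convergence property* if these conditions hold. By (iv), the property does not depend on the parameters.

## 5. The bounded convergence property under renormings and in classical spaces

We begin with the isomorphic form of the criterion. Accretivity is always understood with respect to the norm under consideration.

THEOREM 5.1. *Let $E$ be superreflexive. The following are equivalent.*

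(i) *Every equivalent uniformly smooth norm has the bounded convergence property.*

(ii) *For every equivalent norm, all accretive maps $E\to E$ are bounded on bounded sets.*

(iii) *$E$ has no infinite-dimensional complemented subspace with an unconditional basis.*

PROOF. By Theorem 4.2, (ii) implies (i).

Suppose that (ii) fails. By Theorem 3.1 some equivalent norm satisfies (P). Apply Lemma 2.3 to that norm with $\varepsilon_n=2^{-n}$. For every finite set $A$ of indices, biorthogonality gives
$$\Big\|I-\sum_{n\in A}g_n\otimes v_n\Big\|=\Big\|\prod_{n\in A}P_n\Big\|\le e^2 .$$
Thus the operators $\sum_{n\in A}g_n\otimes v_n$ are uniformly bounded, and $\{v_n\}$ is an unconditional basis of its closed span $V$. For $x\in E$, the partial sums of $\sum g_n(x)v_n$ are bounded, so they have a weak cluster point $y\in V$. Since $g_n(y)=g_n(x)$ for all $n$, the series is the basis expansion of $y$. It therefore converges and defines a bounded projection onto $V$. Hence (iii) implies (ii).

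Suppose that (iii) fails. Write $E=V\oplus Y$, where $V$ has an unconditional basis $\{v_n\}$. For a sequence of signs $\theta=(\theta_n)$, let $U_\theta$ be the operator that fixes $Y$ pointwise and sends $v_n$ to $\theta_nv_n$. These operators form a bounded group, and $\theta\mapsto U_\theta x$ is continuous for each $x$. Take an equivalent uniformly smooth norm $|\cdot|$, and put
$$\|x\|'=\Big(\int|U_\theta x|^2\,d\theta\Big)^{1/2},$$
where $d\theta$ is the Haar probability measure on the sequences of signs. This norm is equivalent to $|\cdot|$, is uniformly smooth by (F1), and makes every $U_\theta$ an isometry.

If $\theta$ changes only the $n$th sign, then $P_n=\frac12(I+U_\theta)$ is a hyperplane projection of norm one. It deletes the $n$th term of a convergent expansion, so $P_nx\to x$. Thus $\|\cdot\|'$ satisfies (P), and (i) fails. □

Ferenczi [5] constructed a uniformly convex hereditarily indecomposable space. It contains no unconditional basic sequence, so it satisfies all three conditions. The next theorem shows that, in the separable case, norms without the bounded convergence property are exceptional even when they exist.

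THEOREM 5.2. *Let $E$ be separable and superreflexive. Among the equivalent uniformly smooth norms on $E$, those with the bounded convergence property form an open dense set.*

PROOF. Suppose that a norm $\|\cdot\|$ is a limit of norms satisfying (P), and let $\{z_i\}$ be dense in $E$. For each $n$ there is then a hyperplane projection $P_n$ with $\|P_n\|\le1+1/n$ and $\|P_nz_i-z_i\|\le1/n$ for $i\le n$. So $\|\cdot\|$ satisfies (P). This proves openness.

For density, by (F2) we may start with a norm that is both uniformly convex and uniformly smooth. Choose $d>0$ such that unit vectors with $\|u-u'\|\ge1$ satisfy $\|u+u'\|\le2-d$. Let $\{(v_i,g_i)\}$ be a dense sequence in the set
$$\{(v,g)\in E\times E^*:\|v\|=g(v)=1,\ \|g\|\le4\}.$$
Inductively choose unit vectors $u_i$ with
$$g_i(u_i)=0,\qquad\langle u_i,Ju_j\rangle=0\ \ (j<i),\qquad\langle v_i,Ju_i\rangle=0 .$$
This is possible: the first two requirements define an infinite-dimensional subspace, and the odd continuous function $u\mapsto\langle v_i,Ju\rangle$ has a zero on its unit sphere. For $i\ne j$ we have $\|u_i\pm u_j\|\ge1$. Hence $\|u_i\pm u_j\|\le2-d$, and so $|\langle u_i,Ju_j\rangle|\le1-d$.

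For small $t>0$ put
$$\|x\|_t=\max\Big\{(1-2t)\|x\|,\ \sup_j|\langle x,Ju_j\rangle-tg_j(x)|\Big\}.$$
Then $(1-2t)\|x\|\le\|x\|_t\le(1+4t)\|x\|$ and $\|u_i\|_t\ge1$. At $x=u_i+tv_i$, the first expression in the maximum is at most $1-t$. The term $j=i$ equals $1-t^2$, and the other terms are at most $1-d+t+4t(1+t)$. So, for small $t$,
$$\|u_i+tv_i\|_t\le1-t^2\qquad\text{for all } i.$$
Since $I-g_i\otimes v_i$ maps $u_i+tv_i$ to $u_i$, its norm with respect to $\|\cdot\|_t$ is at least $(1-t^2)^{-1}$.

By density, this bound holds for every hyperplane projection with $\|g\|\le4$. The remaining ones have original norm at least $3$, so for small $t$ it holds for them too. Consequently every norm sufficiently close to $\|\cdot\|_t$ fails (P). By (F2) we may choose such a norm to be uniformly smooth, and Theorem 4.2 applies. □

We turn to concrete spaces. Deleting the $n$th coordinate shows that (P) holds in Hilbert space and in every space with a $1$-unconditional basis. Thus Statement PJ is false in Hilbert space and in $\ell_p$, $1<p<\infty$.

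For the positive results, fix $1<p<\infty$. In a smooth space put
$$D(v,a)=\frac1p\,\frac d{ds}\Big|_{s=0}\|a+sv\|^p .$$
This equals $\|a\|^{p-2}\langle v,Ja\rangle$ when $a\ne0$.

LEMMA 5.3. *Let $E$ be uniformly convex and uniformly smooth, and let $P_n=I-g_n\otimes v_n$ be hyperplane projections with $\|P_n\|\to1$. Then the set $\mathcal N$ of bounded sequences $\{a_n\}$ with $D(v_n,a_n)\to0$ is a linear space.*

PROOF. We show that a bounded sequence belongs to $\mathcal N$ if and only if $g_n(a_n)\to0$. Both conditions hold when $a_n\to0$. Passing to subsequences and normalizing, we may therefore assume $\|a_n\|=1$.

If $\langle v_n,Ja_n\rangle\to0$, then $\langle a_n+P_na_n,Ja_n\rangle\to2$. Uniform convexity gives $|g_n(a_n)|=\|a_n-P_na_n\|\to0$.

Conversely, if $g_n(a_n)\to0$, then $\|a_n+sv_n\|\ge\|P_na_n\|/\|P_n\|\to1$ for every real $s$. By uniform smoothness, $\|a_n+sv_n\|=1+s\langle v_n,Ja_n\rangle+o(s)$ uniformly in $n$. Hence $\langle v_n,Ja_n\rangle\to0$. □

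THEOREM 5.4. *Let $1<p<\infty$, $p\ne2$. The following spaces, regarded as real Banach spaces, have the bounded convergence property:*

(i) *$L_p[0,1]$, and $W_0^{1,p}(\Omega)$ with the norm $\|\nabla u\|_p$, where $\Omega\subset\mathbb R^d$ is nonempty, bounded and open;*

(ii) *the Schatten class $S_p$ of operators on $\ell_2$;*

(iii) *the Hardy space $H^p$ of the unit circle.*

PROOF. These spaces are uniformly convex and uniformly smooth. By Theorem 4.2 it suffices to exclude hyperplane projections $I-g_n\otimes v_n$ with norms tending to one. Suppose that they exist, and let $\mathcal N$ be as in Lemma 5.3.

We first show that there can be no decomposition $v_n=w_{n,1}+w_{n,2}+w_{n,3}$ with
$$\Big\|\sum_{i=1}^3t_iw_{n,i}\Big\|^p=\sum_{i=1}^3|t_i|^p\|w_{n,i}\|^p\quad(t_i\in\mathbb R),\qquad\|w_{n,i}\|^p\to\tfrac13 .\tag{10}$$
Indeed, (10) gives
$$D\Big(v_n,\sum_i t_iw_{n,i}\Big)\to\frac13\sum_i|t_i|^{p-1}\operatorname{sgn}t_i .$$
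This limit is zero for $(1,-1,0)$ and for $(1,0,-1)$. For their sum it is $(2^{p-1}-2)/3\ne0$, contrary to Lemma 5.3.

(i) In $L_p[0,1]$, obtain (10) by dividing the interval into three parts of equal $|v_n|^p$-mass.

In $W_0^{1,p}(\Omega)$, the gradient of $v_n$ vanishes almost everywhere on each level set. So the probability measure $A\mapsto\int_{\{v_n\in A\}}|\nabla v_n|^p$ on $\mathbb R$ has no atoms. Divide $\mathbb R$ into intervals $A_1,A_2,A_3$ of measure $\frac13$ each, and put $w_{n,i}=\int_0^{v_n}\mathbf 1_{A_i}(t)\,dt$. These functions lie in $W_0^{1,p}(\Omega)$, sum to $v_n$, and have the disjointly supported gradients $\mathbf 1_{A_i}(v_n)\nabla v_n$. This gives (10), a contradiction.

(ii) Here $D(v,a)=\operatorname{Re}\operatorname{tr}(v^*U|a|^{p-1})$, where $a=U|a|$ is the polar decomposition. Write the singular value decomposition of $v_n$ as $\sum_is_i(n)E_{ii}$, with $s_i(n)$ nonincreasing in $i$. The $E_{ij}$ are the matrix units associated with two infinite orthonormal sequences, which depend on $n$. Choose $N=N(n)\ge2$ with $s_N(n)\le1/n$, and put
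$$a_n=E_{1N}+E_{N1},\qquad b_n=E_{NN}.$$
Then $D(v_n,a_n)=0$ and $D(v_n,b_n)=s_N(n)$, so $\{a_n+b_n\}\in\mathcal N$.

The nonzero block of $a_n+b_n$ is $\begin{pmatrix}0&1\\1&1\end{pmatrix}$. Its eigenvalues are $\tau=(1+\sqrt5)/2$ and $-1/\tau$, with eigenvectors $(1,\tau)$ and $(\tau,-1)$. Hence
$$D(v_n,a_n+b_n)=\frac{\tau^{p-1}-\tau^{3-p}}{1+\tau^2}\,s_1(n)+O(1/n).$$
The coefficient is nonzero because $p\ne2$, so $s_1(n)\to0$. We can therefore divide the singular values of $v_n$ into three groups whose sums of $p$th powers tend to $\frac13$. This gives (10), a contradiction.

(iii) Here $D(v,a)=\operatorname{Re}\int\bar v\,a|a|^{p-2}\,dm$, where $m$ is normalized arc length. For a polynomial $h$, put $F_h=\operatorname{Re}(h|h|^{p-2})$, which is a continuous function on the circle. For fixed $n$,
$$D\big(v_n,v_n\,h(z^N)\big)=\int|v_n(z)|^pF_h(z^N)\,dm\longrightarrow\int F_h\,dm\qquad(N\to\infty).$$
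To see this, approximate $F_h$ uniformly by trigonometric polynomials and apply the Riemann–Lebesgue lemma.

The limit is zero for $h=z$ and for $h=z^2$. For $h=z+z^2$, the substitution $z=e^{2it}$ shows that it equals
$$\frac{2^{p-1}}\pi\int_{-\pi/2}^{\pi/2}\cos^{p-1}t\,\cos3t\,dt=\frac{2^{p-1}}\pi\cdot\frac{p-2}{p+2}\int_{-\pi/2}^{\pi/2}\cos^pt\,dt\ne0 .$$
Choose $N=N(n)$ so that all three quantities are within $1/n$ of their limits. Then $\{v_nz^N\}$ and $\{v_nz^{2N}\}$ belong to $\mathcal N$, but their sum does not. This contradicts Lemma 5.3. □
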